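# Point Identification of Dynamic Variance Decompositions through Shock Persistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a shock cannot be recovered from the observed variables, a noisy external instrument is known to bound, but not determine, its contribution to macroeconomic fluctuations. We show that the same second moments point-identify this contribution if the shock is the innovation to an exogenous autoregressive process, as in standard macro models. The result holds in non-degenerate linear rational expectations models with any number of shocks, states, and anticipation lags, for all but finitely many values of the autoregressive root. The identifying formula uses no other knowledge of the model. With two or more observables, the root generically need not be known, and the exclusion restriction of a single instrument becomes testable. A VAR-based estimator attains the minimax rate, which approaches the parametric rate as the root approaches one.

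## 1 Introduction

External instrumental variables (IVs) identify the impulse responses to a macroeconomic shock up to scale, whether or not the shock is invertible (Stock and Watson, 2018). To learn how much of the business cycle the shock explains, one also needs the scale. Plagborg-Møller and Wolf (2022), henceforth PW, prove that in an unrestricted moving average model the second moments of the data confine the scale, and hence the variance decomposition, to an interval.

This leaves the central question only partly answered. The lower bound on shock importance treats the IV as error-free, so it tends to zero as the IV becomes noisier. A noisy IV can therefore show that a shock is unimportant, but not that it is important. The upper bound is exact only if the observables reveal the shock perfectly at some frequency. The leading such case is *recoverability*, where leads and lags of the observables span the shock. This typically fails when shocks outnumber observables, and any independent white measurement error in each series rules it out.

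We show that the interval collapses to a point under a feature that standard macro models already have: the shock is the innovation to an exogenous driving process, such as productivity or a markup, with an autoregressive root $\rho\in(0,1)$. Project the IV on all leads and lags of the observables, and let $\phi(x)$ be the autocovariance generating function of the projection. PW bound the squared scale parameter $\alpha^2$ by maximizing $\phi$ over the unit circle. Its exact value is found inside the circle:
$$\alpha^2=\phi(\rho).$$

The reason is that errors in inferring a shock are later reversed, while errors in the IV are not. An econometrician who tracks the *level* of the driving process with error $\xi_t$ infers the innovation with error $\xi_t-\rho\xi_{t-1}$. Provided $\xi_t$ does not itself inherit the root $\rho$, this quasi-differenced error can be told apart from the white noise in the IV, however large either is. We then call the shock *trackable*.

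We prove four main results. First, in any determinate linear rational expectations model that satisfies a non-degeneracy condition, the shock is trackable for all but finitely many values of $\rho$. The researcher need not know the model's equations, its dimension, or the number of shocks. Second, if $\rho$ is unknown, the sharp identified set is an explicit finite set, and with two or more observables it is generically a single point. Third, trackability overidentifies the model. It makes a single IV testable, and it can extract a valid IV from several contaminated ones. Fourth, we find the minimax rate for estimating $\alpha^2$ and attain it with a reduced-form VAR. Uniformly consistent estimation is possible exactly when the driving process decays more slowly than the reduced-form coefficients.

**Literature.** The model, the parameters, and the function $\phi$ come from PW. The starting point for this paper is their Section 6.2, an example in which their bound becomes tight as the shock's root tends to one. We show that no limit is needed, in that example or in general. Forni, Gambetti, and Ricco (2023) regress VAR residuals on lags of the IV, as we do, and identify the scale under recoverability (see also Chahrour and Jurado, 2022). Other work draws identifying information from higher moments or changing volatility (Lewis, 2021; Velasco, 2023; Angelini, Fanelli, and Neri, 2024). Our results apply to homoskedastic Gaussian data. Unlike identification analysis for DSGE models (Komunjer and Ng, 2011), they do not require a specified model.

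The principle that a signal can be separated from noise by a pole that the noise lacks is due to the dynamic errors-in-variables literature (Maravall, 1979; Söderström, 1980; Anderson and Deistler, 1984; Agüero and Goodwin, 2008). Our introductory example is an instance of it. In our general problem, the "noise" is the rest of the economy. It is multivariate, has unknown order, and shares the endogenous poles of the signal, and the researcher may not know which pole is exogenous. Trackability is related to interpolation constraints in filtering (Seron, Braslavsky, and Goodwin, 1997) and to the stationarity of signal extraction errors for integrated signals (Bell, 1984). Our overidentifying restriction is a common factor restriction in the spirit of Hendry and Mizon (1978). Belouchrani et al. (1997) use differences in persistence to separate sources in static mixtures.

**Outline.** Section 2 sets up the problem, and Section 3 gives the identification results. Section 4 treats estimation. Section 5 works through examples, and Section 6 concludes. Appendix A contains the proofs.

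## 2 Econometric framework

### 2.1 Model

We use the structural vector moving average model with an external IV (SVMA-IV). All variables have mean zero, and $E(\cdot\mid\cdot)$ denotes linear projection. We write $z_t$ for the IV after projecting out lags of itself and of the observables, which is the variable PW call $\tilde z_t$.

**Assumption 1.** *The $n_y$ observables $y_t$ and the scalar IV $z_t$ satisfy*
$$y_t=\Theta(L)\varepsilon_t,\qquad z_t=\alpha\varepsilon_{1,t}+\sigma_v v_t,$$
*where $\alpha>0$, $\sigma_v\ge0$, and $(\varepsilon_t',v_t)'$ is white noise with variance $I_{n_\varepsilon+1}$. The coefficients of $\Theta(x)=\sum_{\ell\ge0}\Theta_\ell x^\ell$ are real and absolutely summable, and $\Theta(x)$ has full row rank for $|x|=1$.*

The number of shocks $n_\varepsilon$ is unknown. We partition $\Theta=(\theta,\Theta_{-1})$, so that $\theta$ collects the responses to the shock of interest $\varepsilon_{1,t}$.

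For a matrix function $H$, let $H^\sim(x)\equiv H(1/x)'$. The second moments of the data consist of $\operatorname{Var}(z_t)$ and the generating functions
$$S(x)\equiv\sum_{\ell\in\mathbb Z}\operatorname{Cov}(y_t,y_{t-\ell})x^\ell=\Theta(x)\Theta^\sim(x),\qquad c(x)\equiv\sum_{\ell\ge0}\operatorname{Cov}(y_t,z_{t-\ell})x^\ell=\alpha\theta(x).$$

### 2.2 Parameters of interest

The forecast variance ratio (FVR) of variable $i$ at horizon $\ell$ is
$$\mathit{FVR}_{i,\ell}\equiv\frac{\sum_{h=0}^{\ell-1}\Theta_{i,1,h}^2}{\operatorname{Var}(y_{i,t+\ell}\mid\{y_\tau\}_{\tau\le t})}=\frac1{\alpha^2}\times\frac{\sum_{h=0}^{\ell-1}\operatorname{Cov}(y_{i,t},z_{t-h})^2}{\operatorname{Var}(y_{i,t+\ell}\mid\{y_\tau\}_{\tau\le t})}.\tag{1}$$
The last fraction is observable, so the FVR is identified if $\alpha$ is.

In fact $\alpha$ and the data determine all second moments of $(y_t,z_t,\varepsilon_{1,t})$. They therefore also determine absolute impulse responses, unconditional and frequency-specific variance decompositions, and the degrees of invertibility and recoverability. The same holds for the best linear estimate of the historical decomposition and its error variance. They do not determine the variance decomposition that conditions on all past *shocks*, which PW show is unidentified even when $\alpha$ is known.

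### 2.3 Identification problem

Define the observable functions
$$\beta\equiv S^{-1}c,\qquad \phi\equiv c^\sim S^{-1}c.\tag{2}$$
The projection of the IV on all leads and lags of the observables is $z_t^\dagger=\beta(L^{-1})'y_t$, and $\phi$ is its autocovariance generating function. PW show that
$$\alpha_{LB}^2\equiv\max_{|x|=1}\phi(x)\;\le\;\alpha^2\;\le\;\operatorname{Var}(z_t)\equiv\alpha_{UB}^2,\tag{3}$$
and that these bounds are sharp under Assumption 1.

We will evaluate $\beta$ and $\phi$ off the unit circle. Such values always refer to the meromorphic continuation to an annulus $r<|x|<1/r$, with removable singularities removed. A continuation is unique when it exists, so it is determined by the second moments. In models with finitely many state variables, all these functions are rational.

## 3 Identification results

Given $\rho\in(0,1)$, define the driving process $m_t$ and the function $D$ by
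$$m_t=\rho m_{t-1}+\varepsilon_{1,t},\qquad D(x)\equiv(1-\rho x)(1-\rho/x).\tag{4}$$

### 3.1 Signal plus noise model

For intuition, suppose we observe only $y_t=m_t+\sigma\varepsilon_{2,t}$, with $\sigma>0$. Then $S=1/D+\sigma^2$ and $c=\alpha/(1-\rho x)$, so
$$\beta(x)=\frac{\alpha(1-\rho/x)}{1+\sigma^2D(x)},\qquad\phi(x)=\frac{\alpha^2}{1+\sigma^2D(x)}.\tag{5}$$
On the unit circle $D>0$, so the shock is not revealed at any frequency. For example, let $\rho=1/2$ and $\sigma^2=4$, and let 90% of the variance of the IV be noise. The shock accounts for 25% of the variance of $y_t$, and the bounds (3) give the range 2.5% to 50%.

However, $D(\rho)=0$. Hence $\rho$ is the only zero of $\beta$ in $(0,1)$, and $\phi(\rho)=\alpha^2$, whatever the values of $\sigma$ and $\sigma_v$.

### 3.2 General model: trackability

Let $m_t^\dagger$ be the projection of $m_t$ on all leads and lags of $y_t$, and let $\xi_t\equiv m_t-m_t^\dagger$ be the tracking error. Then $m_t^\dagger=k(L^{-1})'y_t$, and $\xi_t$ has autocovariance generating function $\Xi$, where
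$$k\equiv\frac{S^{-1}\theta}{1-\rho/x},\qquad\Xi\equiv\frac{1-\theta^\sim S^{-1}\theta}{D}.\tag{6}$$

We call the shock *trackable at $\rho$* if $S$ and $c$ continue meromorphically to an annulus containing $\rho$, and neither $k$ nor $\Xi$ has a pole at $\rho$. In words, neither the smoothing weights nor the tracking error inherits the root of the driving process. Recoverability requires $\xi_t=0$, whereas trackability does not restrict the size of $\xi_t$.

Since $\beta=\alpha(1-\rho/x)k$ and $\phi=\alpha^2(1-D\Xi)$, trackability amounts to
$$\beta(\rho)=0\qquad\text{and}\qquad\alpha^2=\phi(\rho).\tag{7}$$
The first equation locates the root, and the second gives the scale.

The second equation has a time-domain version that needs no continuation. Let $\gamma_h\equiv\operatorname{Cov}(\xi_t,\xi_{t-h})$. The two terms in $\varepsilon_{1,t}=z_t^\dagger/\alpha+(\xi_t-\rho\xi_{t-1})$ are uncorrelated at all leads and lags. A telescoping sum then gives, under Assumption 1 alone,
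$$\sum_{h=-H}^H\rho^h\operatorname{Cov}(z_t^\dagger,z_{t-h}^\dagger)=\alpha^2\left\{1-\rho^{-H}(\gamma_H-\rho\gamma_{H+1})-\rho^{H+1}(\rho\gamma_H-\gamma_{H+1})\right\}.$$
The left-hand side converges to $\alpha^2$ whenever $\gamma_H=o(\rho^H)$.

The substantive question is when trackability holds. Our first result reduces it to a rank condition at a single point.

**Proposition 1.** *Let Assumption 1 hold, with $\Theta$ meromorphic on the disc $|x|<1/r$ for some $0<r<\rho$. Suppose that*
$$\Theta(x)=\left(\frac{G(x)}{1-\rho x},\;\Theta_o(x)\right),$$
*where $G$ has $n_\rho\ge1$ columns and neither $G$ nor $\Theta_o$ has a pole at $1/\rho$. Let $N\equiv\Theta_o\Theta_o^\sim$. If*
$$\det\begin{pmatrix}N(\rho)&G(\rho)\\G(1/\rho)'&0\end{pmatrix}\neq0,\tag{8}$$
*then the shock is trackable at $\rho$.*

The order condition for (8) is $n_\rho\le n_y$. The usual counting rule for recoverability compares $n_y$ with the total number of shocks. Here only the shocks that have the root $\rho$ are counted.

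### 3.3 Rational expectations models

We now show that equilibrium models satisfy (8). Let the observables be generated by
$$F_+E_ts_{t+1}+F_0s_t+F_-s_{t-1}+F_mm_t+F_\varepsilon\varepsilon_t=0,\qquad y_t=Cs_t+d\,m_t.\tag{9}$$
Here $m_t$ follows (4), $E_t$ conditions on $\{\varepsilon_\tau\}_{\tau\le t}$, and $s_t$ has any finite dimension.

The vector $s_t$ contains the endogenous variables, the other exogenous processes, and any measurement errors. It may contain lags of $m_t$, so the shock can be news about a future disturbance. It may contain further filters of $m_t$ and $\varepsilon_{1,t}$, so the disturbance can be any ARMA process with a root in $(0,1)$. The model of Smets and Wouters (2007) has this form, as do discretized and linearized heterogeneous-agent models.

**Assumption 2.** *There is a real matrix $P$ with spectral radius below one such that $F_+P^2+F_0P+F_-=0$ and $J(x)\equiv F_+P+F_0+xF_+$ is nonsingular for $|x|\le1$.*

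This is a standard determinacy condition (cf. Blanchard and Kahn, 1980). The unique stationary solution is
$$s_t=Ps_{t-1}+B_m(\rho)m_t+B\varepsilon_t,\qquad B_m(\rho)\equiv-J(\rho)^{-1}F_m,\quad B\equiv-J(0)^{-1}F_\varepsilon.$$
Writing $B=(B_1,B_{-1})$, we obtain $\theta(x)=g(x;\rho)/(1-\rho x)$, with
$$g(x;\rho)\equiv d+C(I-Px)^{-1}\{B_m(\rho)+(1-\rho x)B_1\},\qquad\Theta_{-1}(x)=C(I-Px)^{-1}B_{-1}.\tag{10}$$
From now on $N\equiv\Theta_{-1}\Theta_{-1}^\sim$. The steady-state effect of a permanent change in $m_t$ is
$$\bar g\equiv g(1;1)=d-C(F_++F_0+F_-)^{-1}F_m.$$

**Assumption 3.** *We have $\bar g\ne0$, and $(g(x;\rho),\Theta_{-1}(x))$ has full row rank for all $|x|=1$ and $\rho\in(0,1]$.*

The rank requirement is that of Assumption 1, extended to $\rho=1$. It is automatic if $N$ is positive definite on the unit circle. That is exactly the case in which PW's upper bound on shock importance is slack.

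The next proposition is the main result of the paper.

**Proposition 2.** *Fix any coefficients in (9) that satisfy Assumptions 2 and 3, and let the IV be as in Assumption 1.*

*(i) There is a finite set $\mathcal E\subset(0,1)$, not depending on $(\alpha,\sigma_v)$, such that for every $\rho\in(0,1)\setminus\mathcal E$ the conditions of Proposition 1 hold with $n_\rho=1$. In particular, $\beta(\rho)=0$ and $\alpha^2=\phi(\rho)$.*

*(ii) There are constants $0<r<\rho_0<1$ such that the following holds for every $\rho\in[\rho_0,1)$. We have $\rho\notin\mathcal E$, the functions $S^{-1}$ and $\beta$ have no poles in $r\le|x|\le1/r$, and $\rho$ is a simple zero of $\beta$ and its only zero in $[\rho_0,1]$.*

The same formula applies in every such economy, and it does not involve the noise in the IV. Part (i) extends to shocks that are neutral in the long run. The condition $\bar g\neq0$ can be replaced by $N(-1)$ being positive definite and $d-C(F_0-F_+-F_-)^{-1}F_m\neq0$.

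**Relation to the sharp bounds.** Proposition 2 is consistent with the sharpness of (3). Let $\rho\notin\mathcal E$. In an observationally equivalent model with scale $a\ne\alpha$, the other shocks must contribute
$$S-cc^\sim/a^2=N+(1-\alpha^2/a^2)\,\theta\theta^\sim,$$
which has a pole at $\rho$. For $a>\alpha$, this amounts to adding a second shock with the same impulse responses as the first. The interval (3) is thus filled out by models in which other shocks reproduce the root of the driving process exactly.

### 3.4 Unknown persistence

Let $\mathcal M$ be the class of all models (4) and (9), of any dimension and with any number of shocks, that satisfy Assumptions 1 and 2 and are trackable at their own root $\rho$. For each economy covered by Proposition 2, this class omits only finitely many values of $\rho$. Define
$$\mathcal A\equiv\{\phi(\lambda):\lambda\in(0,1),\ \beta(\lambda)=0\}\cap[\alpha_{LB}^2,\alpha_{UB}^2].$$

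For a simple real eigenvalue $\lambda$ of $P$, choose $q_\lambda\neq0$ with $P'q_\lambda=\lambda q_\lambda$, and set $\nu_\lambda\equiv\Theta_{-1}(\lambda)B_{-1}'q_\lambda$. This is the discounted response of $y_t$ to the combination of other shocks that excites the mode $\lambda$.

**Proposition 3.**

*(i) Let there be given a rational autocovariance generating function $S$ that is positive definite on the unit circle, a real rational $c\not\equiv0$ with no poles in $|x|\le1$, and a value of $\operatorname{Var}(z_t)$. The set $\mathcal A$ is finite. A model in $\mathcal M$ with scale $a>0$ generates these second moments if and only if $a^2\in\mathcal A$.*

*(ii) Let the data come from a model in $\mathcal M$. Suppose that each $\lambda\in(0,1)\setminus\{\rho\}$ for which $\theta$ has a pole at $1/\lambda$ is a simple eigenvalue of $P$ and satisfies $\theta(\lambda)\notin\operatorname{span}(\nu_\lambda)$. Then $\mathcal A=\{\alpha^2\}$.*

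*(iii) Let $n_y\ge2$ and let Assumption 2 hold. Suppose that $N$ is positive definite on the unit circle and that the eigenvalues of $P$ in $(0,1)$ are simple. Then for Lebesgue-almost all $(\rho,d)$, the model belongs to $\mathcal M$ and $\mathcal A=\{\alpha^2\}$.*

The only possible ambiguity is that an endogenous root is mistaken for the exogenous one. At a simple root, this requires two vectors in $\mathbb R^{n_y}$ to be collinear. The researcher need not assume this away, because the second moments show whether $\mathcal A$ is a single point.

### 3.5 Extension: contaminated instruments

In the unrestricted model, the exclusion restriction of a single IV cannot be tested. By contrast, $\beta(\rho)=0$ imposes $n_y$ equations. To see what they detect, let there be $n_z\ge1$ instruments
$$z_t=\Gamma\varepsilon_t+v_t,\tag{11}$$
where $\Gamma$ is unrestricted and $v_t$ is uncorrelated with $\varepsilon_t$ at all leads and lags. Now $c=\Theta\Gamma'$, and (2) defines matrix-valued $\beta$ and $\phi$. We take $\rho$ as given. It is one of the poles of $S$.

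**Proposition 4.** *Let $\Theta$ satisfy the conditions of Proposition 1 with $n_\rho=1$, and let the IVs satisfy (11).*

*(i) For $w\in\mathbb R^{n_z}$, we have $\beta(\rho)w=0$ if and only if $\Gamma'w$ lies in*
$$\mathcal V\equiv\{\gamma\in\mathbb R^{n_\varepsilon}:\Theta(\rho)\gamma\in\operatorname{span}\theta(\rho)\}.$$
*This subspace has codimension $n_y-1$.*

*(ii) Suppose that some unknown linear combination of the IVs loads on $\varepsilon_{1,t}$ and on no other shock, and that $c(\rho)$ has full column rank. Then the null space of $\beta(\rho)$ is spanned by that combination. For any nonzero $w$ in the null space,*
$$\theta(x)=\pm\frac{c(x)w}{\sqrt{(w'\phi w)(\rho)}}.$$

By part (i), if $n_y\ge2$ then almost every vector of loadings for a single IV violates $\beta(\rho)=0$, while valid IVs satisfy it.

Part (ii) covers the case where several IVs are unknown mixtures of equally many shocks, as with the tax shocks of Mertens and Ravn (2013) or the policy and information shocks of Jarociński and Karadi (2020). If each shock satisfies the conditions at a root of its own, then each is separated from the others and scaled. This needs no ordering, sign, or invertibility restrictions. For bounds with invalid IVs in invertible models, see Huang and Neri (2026).

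## 4 Practical implementation

We return to a single valid IV, and assume that the unpredictable series $z_t$ is observed directly.

### 4.1 Estimating the shock scale

Write the reduced-form VAR($\infty$) for $y_t$ alone as $A(L)y_t=u_t$, with $A(x)=I-\sum_{\ell\ge1}A_\ell x^\ell$ and $\Sigma\equiv\operatorname{Var}(u_t)$. Let $\psi_\ell\equiv\operatorname{Cov}(u_t,z_{t-\ell})$, so that $\psi(x)\equiv\sum_{\ell\ge0}\psi_\ell x^\ell=A(x)c(x)$. Since $S^{-1}=A^\sim\Sigma^{-1}A$,
$$\beta=A^\sim\Sigma^{-1}\psi,\qquad\phi=\psi^\sim\Sigma^{-1}\psi.\tag{12}$$
The three identifying assumptions thus use the same reduced-form inputs:
$$\alpha^2=\begin{cases}\psi_0'\Sigma^{-1}\psi_0&\text{under invertibility,}\\[2pt] \sum_{\ell\ge0}\psi_\ell'\Sigma^{-1}\psi_\ell&\text{under recoverability,}\\[2pt] \psi(1/\rho)'\Sigma^{-1}\psi(\rho)&\text{under trackability.}\end{cases}$$

Given $T$ observations, a lag length $p$, and a compact interval $\mathcal I\subset(0,1)$ containing $\rho$, we proceed as follows.

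1. Estimate a VAR($p$) for $y_t$ by least squares over $t=p+1,\dots,T$. This gives coefficients $\hat A_\ell$, residuals $\hat u_t$, and their sample second moment $\hat\Sigma$.
2. Let $\hat\psi_\ell$ be the sample average of $\hat u_tz_{t-\ell}$, for $\ell=0,\dots,p$.
3. Form $\hat\beta$ and $\hat\phi$ from (12), setting all coefficients beyond lag $p$ to zero.
4. Let $\hat\rho$ minimize $\|\hat\beta(\lambda)\|$ over $\lambda\in\mathcal I$, and set $\hat\alpha^2\equiv\hat\phi(\hat\rho)$.

### 4.2 Optimal rate of convergence

Fix $r\in(0,1)$ and $M<\infty$, and set $A_0\equiv0$. Let $\mathcal P(\rho)$ be the set of Gaussian models that satisfy Assumption 1, are trackable at $\rho$, and obey:

- **(a)** $M^{-1}I\le S(x)\le MI$ for $|x|=1$, and $\operatorname{Var}(z_t)\le M$;
- **(b)** $\|A_\ell\|+\|\psi_\ell\|\le Mr^\ell$ for all $\ell\ge0$;
- **(c)** $\|\beta(\lambda)\|\ge|\lambda-\rho|/M$ for all $\lambda\in\mathcal I$.

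The class is nonparametric. Condition (b) restricts the VAR coefficients and not the persistence of the data. Condition (c) makes $\rho$ a well-separated zero, and it is vacuous when $\mathcal I=\{\rho\}$. Define
$$\kappa(\rho)\equiv\frac12\left(1-\frac{\log\rho}{\log r}\right).$$

**Proposition 5.**

*(i) Let $\rho\in\mathcal I\subset(r,1)$ and $p=\lceil\log T/(2\log(1/r))\rceil$. Uniformly over $\mathcal P(\rho)$,*
$$|\hat\alpha^2-\alpha^2|+|\hat\rho-\rho|=O_p(T^{-\kappa(\rho)}).$$

*(ii) Let either $\rho\in\mathcal I\subset(r,1)$ or $\mathcal I=\{\rho\}$. For all sufficiently large $M$, there is a $\delta>0$ such that every sequence of estimators $\tilde\alpha_T^2$ satisfies*
$$\liminf_{T\to\infty}\ \sup_{\mathcal P(\rho)}\ \Pr\left(|\tilde\alpha_T^2-\alpha^2|\ge\delta\,T^{-\max\{\kappa(\rho),0\}}\right)\ge\frac14.$$

When $\rho>r$, the estimator is therefore rate-optimal, even against competitors that know $\rho$. For $r=0.5$ and $\rho=0.95$ the exponent is about $0.46$. Fractional exponents of this kind are familiar from numerical analytic continuation (Demanet and Townsend, 2019). By (1), the rate carries over to the FVR at a fixed horizon when $\alpha$ is bounded away from zero.

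When $\rho\le r$, the scale is identified given $\rho$, but no estimator is uniformly consistent. Such shocks call for a parametric reduced form, or for the bounds (3).

The favorable case applies to every Gaussian economy in Proposition 2 once the shock is persistent enough. With $r$ and $\rho_0$ from part (ii) of that proposition and $\rho\in\mathcal I\subset[\rho_0,1)$, the model lies in $\mathcal P(\rho)$ for some $M$ (see Appendix A.2). Since this $r$ does not depend on $\rho$, the exponent tends to $1/2$ as $\rho\to1$.

## 5 Analytical illustrations

### 5.1 Many shocks and one observable

In the example of PW's Section 6.2, $y_t=\sum_{j=1}^{n_\varepsilon}(1-\rho_jL)^{-1}\varepsilon_{j,t}$. Let the roots $\rho_j\in(0,1)$ be distinct, and put $D_j(x)\equiv(1-\rho_jx)(1-\rho_j/x)$. Then
$$\beta=\frac{\alpha}{(1-\rho_1x)\sum_jD_j^{-1}},\qquad\phi=\frac{\alpha^2D_1^{-1}}{\sum_jD_j^{-1}}.$$
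The zeros of $\beta$ in $(0,1)$ are the $\rho_j$. We have $\phi(\rho_1)=\alpha^2$ and $\phi(\rho_j)=0<\alpha_{LB}^2$ for $j\ge2$, so $\mathcal A=\{\alpha^2\}$. One observable suffices, even if the roots are unknown and the shock of interest is the least persistent.

### 5.2 News shocks

Let inflation satisfy $\pi_t=\delta E_t\pi_{t+1}+m_{t-H}$ with $\delta\in(0,1)$, so that cost disturbances are known $H$ periods ahead. We observe $y_t=\pi_t+\eta_t$, where $\eta_t$ is any ARMA process that is driven by other shocks and has a positive spectrum. Solving forward gives
$$g(x;\rho)=\sum_{j=0}^{H-1}\delta^jx^{H-j}+\frac{\delta^H}{1-\delta\rho}.$$
The determinant in (8) equals $-g(\rho;\rho)g(1/\rho;\rho)<0$. Hence $\alpha^2=\phi(\rho)$ at every anticipation horizon, as long as $\rho$ is not an autoregressive root of $\eta_t$. The shock is neither invertible nor recoverable.

### 5.3 Endogenous versus exogenous persistence

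The additional condition in Proposition 3(ii) cannot be dropped. Let $y_t=\lambda y_{t-1}+m_t+\sigma\varepsilon_{2,t}$, with $\rho<\lambda<1$ and $\sigma>0$. Then $\phi$ is as in (5), while $\beta$ gains the factor $1-\lambda/x$. Since $0<D(\lambda)<D(1)$, the identified set has exactly two points:
$$\mathcal A=\left\{\alpha^2,\ \frac{\alpha^2}{1+\sigma^2D(\lambda)}\right\}.$$
This single series does not reveal which of its two roots is exogenous.

## 6 Conclusion

Point identification of shock importance from a noisy IV does not require the shock to be recoverable. It is enough that the observables track the level of its driving process with an error that lacks the root of that process. Non-degenerate linear rational expectations models have this property for all but finitely many values of the root, and the scale then follows from the same second moments that deliver PW's bounds.

Our results do not cover serially uncorrelated driving processes. Nonparametric estimation requires a persistent shock and a known bound $r$ on the decay of the reduced-form coefficients. Confidence intervals, and the sampling theory for a test based on Proposition 4, remain to be developed.

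## A Appendix: Proofs of main results

### A.1 Proof of Proposition 1

Define
$$K\equiv\begin{pmatrix}N&G\\G^\sim&-DI_{n_\rho}\end{pmatrix}.$$
The functions $G$ and $\Theta_o$ are analytic in the unit disc and at $1/\rho$, so $K$ is analytic at $\rho$. Because $D(\rho)=0$, $K(\rho)$ is the matrix in (8). Hence $K^{-1}$ is analytic at $\rho$.

The Schur complement of the lower right block of $K$ is $N+GG^\sim/D=S$. Block inversion gives the following identity between meromorphic functions:
$$K^{-1}=\begin{pmatrix}S^{-1}&S^{-1}G/D\\G^\sim S^{-1}/D&-(I-G^\sim S^{-1}G/D)/D\end{pmatrix}.\tag{13}$$
The first column of $G$ is $(1-\rho x)\theta$. By (6), the first column of the upper right block of (13) is $k$, and the $(1,1)$ entry of the lower right block is $-\Xi$. Neither has a pole at $\rho$. ∎

### A.2 Proof of Proposition 2

**Solution of the model.** Let $\zeta_t\equiv s_t-Ps_{t-1}$. By Assumption 2, the first equation in (9) is equivalent to
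$$F_+E_t\zeta_{t+1}+J(0)\zeta_t+F_mm_t+F_\varepsilon\varepsilon_t=0.$$
This is solved by $\zeta_t=B_m(\rho)m_t+B\varepsilon_t$. The stationary solution is unique, since nonsingularity of $J$ on the closed unit disc means that $J(0)^{-1}F_+$ has spectral radius below one. The formula for $\bar g$ follows from $J(1)(I-P)=F_++F_0+F_-$.

Write $K(x;\rho)$ for the matrix $K$ with $G=g(\cdot;\rho)$, and let $r_P$ be the spectral radius of $P$. By (10), the entries of $K$ are rational in $(x,\rho)$. For $r_P<|x|<1/r_P$ and $\rho\in(0,1]$, they are jointly continuous, and analytic in $x$.

**Nonsingularity at $\rho=1$.** We claim that $K(x;1)$ is nonsingular whenever $|x|=1$. On the circle, $g^\sim$ is the conjugate transpose $g^*$, and $D=|1-x|^2$. Suppose that
$$Na+gb=0,\qquad g^*a=Db,$$
for some $a\in\mathbb C^{n_y}$ and $b\in\mathbb C$. Premultiplying the first equation by $a^*$ gives $\|\Theta_{-1}^*a\|^2+D|b|^2=0$. Hence $\Theta_{-1}^*a=0$ and $g^*a=Db=0$, so $a=0$ by Assumption 3. It follows that $gb=0$ and $Db=0$. If $x\neq1$ then $D>0$, and if $x=1$ then $g=\bar g\ne0$. In both cases $b=0$, which proves the claim.

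**Part (i).** The function $\rho\mapsto\det K(\rho;\rho)$ is rational. By the claim, it is finite and nonzero at $\rho=1$, so it has finitely many zeros. Let $\mathcal E$ consist of its zeros in $(0,1)$ and the eigenvalues of $P$ in $(0,1)$. For $\rho\notin\mathcal E$, the matrix $I-P/\rho$ is nonsingular, so $g(\cdot;\rho)$ and $\Theta_{-1}$ have no pole at $1/\rho$, and (8) holds.

For the variant stated after the proposition, evaluate the same rational function at $\rho=-1$. There $D=0$ and $g(-1;-1)=d-C(F_0-F_+-F_-)^{-1}F_m$. The determinant is $-\det N(-1)\cdot g'N(-1)^{-1}g\neq0$.

**Part (ii).** By the claim, continuity, and compactness of the circle, there are $r_P<r<\rho_0<1$ such that $K(x;\rho)$ is nonsingular for $r\le|x|\le1/r$ and $\rho\in[\rho_0,1]$. Thus $[\rho_0,1)$ does not meet $\mathcal E$. By (13), $S^{-1}$ and $\beta=\alpha(1-\rho/x)k$ have no poles in this annulus.

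The upper right block $k(x;\rho)$ of $K^{-1}$ is jointly continuous on this set. At $(x,\rho)=(1,1)$, the last diagonal entry of $KK^{-1}=I$ reads $\bar g'k=1$. After increasing $\rho_0$, we therefore have $k(x;\rho)\ne0$ on $[\rho_0,1]^2$. So $\rho$ is the only zero of $\beta$ in $[\rho_0,1]$, and it is simple. ∎

**Membership in $\mathcal P(\rho)$.** The last step gives condition (c) for some $M$, and (a) follows from Assumption 1. For (b), note that the Wold factor $A^{-1}$ of a rational spectrum that is positive definite on the circle is rational, and that neither it nor $A$ has poles in $|x|\le1$. Hence $(A^\sim)^{-1}$ has no poles in $|x|\ge1$. The identities $A=\Sigma(A^\sim)^{-1}S^{-1}$ and $\psi=\Sigma(A^\sim)^{-1}\beta$ then show that $A$ and $\psi$ have no poles in $|x|\le1/r$. Their coefficients are therefore $O(r^\ell)$.

### A.3 Proof of Proposition 3

**Part (i).** The function $\beta$ is rational and not identically zero, so $\mathcal A$ is finite. Necessity follows from (3) and (7).

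For sufficiency, let $a^2=\phi(\lambda)\in\mathcal A$ with $\beta(\lambda)=0$. On the unit circle, the Cauchy–Schwarz inequality gives $|w^*c|^2\le(w^*Sw)\phi\le a^2w^*Sw$ for all $w\in\mathbb C^{n_y}$. Thus $N_a\equiv S-cc^\sim/a^2$ is positive semidefinite there.

The poles of $N_a$ lie off the circle and are symmetric under conjugation and under $x\mapsto1/x$. So there is a real scalar polynomial $f$, with no zeros in $|x|\le1$, such that $ff^\sim N_a$ is a Laurent polynomial. The matrix Fejér–Riesz theorem states that a matrix Laurent polynomial that is positive semidefinite on the circle equals $WW^*$ there, for some matrix polynomial $W$ (see Dritschel and Rovnyak, 2010). Write $W=W_1+iW_2$ with real polynomials $W_1,W_2$. Taking real parts of coefficients gives $ff^\sim N_a=W_1W_1^\sim+W_2W_2^\sim$.

Now set
$$\theta=c/a,\qquad\Theta_{-1}=(W_1,W_2)/f,\qquad\sigma_v^2=\operatorname{Var}(z_t)-a^2.$$
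This model satisfies Assumption 1 and generates the given moments. It is trackable at $\lambda$ by (7).

It remains to put it in the form (9). The rational matrix $((1-\lambda x)\theta,\Theta_{-1})$ has no poles in $|x|\le1$, so it has a state-space realization $C(I-Px)^{-1}(B_m,B_{-1})$ with $P$ stable. Take $\rho=\lambda$, $d=0$, $F_+=0$, $F_0=-I$, $F_-=P$, $F_m=B_m$, and $F_\varepsilon=(0,B_{-1})$. Assumption 2 holds, so the model is in $\mathcal M$.

**Part (ii).** We have $\alpha^2=\phi(\rho)\in\mathcal A$. Let $\lambda\ne\rho$ be another zero of $\beta$ in $(0,1)$, with $\phi(\lambda)\in\mathcal A$. If $\theta$ had no pole at $1/\lambda$, we would get $\phi(\lambda)=\alpha\theta(1/\lambda)'\beta(\lambda)=0<\alpha_{LB}^2$. So it has such a pole, and $\lambda$ is a simple eigenvalue of $P$.

By (10),
$$N(x)=x\,\Theta_{-1}(x)B_{-1}'(xI-P')^{-1}C'.$$
The resolvent $(xI-P')^{-1}$ has a simple pole at $\lambda$, and its residue has range $\operatorname{span}(q_\lambda)$. Hence $(x-\lambda)N(x)$ converges as $x\to\lambda$ to a matrix with columns in $\operatorname{span}(\nu_\lambda)$. Since $\beta(\lambda)=0$, the limit of $N\beta$ at $\lambda$ lies in $\operatorname{span}(\nu_\lambda)$.

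On the other hand,
$$N\beta=(S-\theta\theta^\sim)\beta=\theta\,(\alpha^2-\phi)/\alpha.$$
Because $\theta(\lambda)\notin\operatorname{span}(\nu_\lambda)$, we must have $\phi(\lambda)=\alpha^2$.

**Part (iii).** Assumption 3 holds for every $d$ except the one that makes $\bar g=0$. For each other $d$, Proposition 2 excludes finitely many $\rho$.

Next fix $\rho$. Every $\lambda$ considered in part (ii) is an eigenvalue of $P$. The vector $\nu_\lambda$ does not depend on $d$, while $(1-\rho\lambda)\theta(\lambda)$ equals $d$ plus a vector that does not depend on $d$. So the condition in part (ii) can fail only for $d$ in a finite union of lines, which is a null set when $n_y\ge2$.

Both exceptional sets are defined by rational equations in $(\rho,d)$, so they are measurable. Fubini's theorem completes the proof. ∎

### A.4 Proof of Proposition 4

By (13), $S^{-1}$ is analytic at $\rho$, and its value $\Pi$ there is the upper left block of $K(\rho)^{-1}$. Thus $\Pi a=0$ if and only if, for some scalar $b$,
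$$\begin{pmatrix}a\\0\end{pmatrix}=K(\rho)\begin{pmatrix}0\\b\end{pmatrix}=\begin{pmatrix}G(\rho)b\\0\end{pmatrix}.$$
So the null space of $\Pi$ is $\operatorname{span}\theta(\rho)$, and $\theta(\rho)\ne0$ by (8). Since $\beta(\rho)=\Pi\,\Theta(\rho)\Gamma'$, the equivalence in part (i) follows.

By (8), $(N(\rho),G(\rho))$ has full row rank. Its columns lie in the range of $\Theta(\rho)$, so $\Theta(\rho)$ is onto. The preimage $\mathcal V$ of a line therefore has codimension $n_y-1$.

For part (ii), let $\Gamma'w_0=(\alpha,0,\dots,0)'$ with $\alpha>0$, so that $cw_0=\alpha\theta$. By part (i), $\beta(\rho)w=0$ if and only if $c(\rho)w$ is a multiple of $c(\rho)w_0$. Since $c(\rho)$ has full column rank, this means that $w$ is a multiple of $w_0$. Finally, $w_0'\phi w_0=\alpha^2\theta^\sim S^{-1}\theta$, which equals $\alpha^2$ at $\rho$ by Proposition 1. The stated formula is invariant, up to sign, to rescaling $w$. ∎

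### A.5 Proof of Proposition 5

Throughout, $p=\lceil\log T/(2\log(1/r))\rceil$. Then $rT^{-1/2}<r^p\le T^{-1/2}$. For fixed $\lambda\in(0,1)$, both $\lambda^{-p}T^{-1/2}$ and $(r/\lambda)^p$ are of exact order $T^{-\kappa(\lambda)}$. The constants implicit in $\lesssim$ and $O_p$ are uniform over $\mathcal P(\rho)$.

**Part (i), step 1: a variance bound.** Let $\bar E$ denote the average over $t=p+1,\dots,T$. Let $(a_t,b_t)$ be a bivariate stationary Gaussian process, and let the autocovariance generating function of $a_t$ be bounded by $\bar S$ on the circle. Then
$$\operatorname{Var}(\bar E\,a_tb_t)\le\frac{2\bar S\operatorname{Var}(b_t)}{T-p}.\tag{14}$$
To see this, stack the observations in vectors $a$ and $b$, with covariance blocks $V_a,V_b,V_{ab}$. We have $\operatorname{Var}(a'b)=\operatorname{tr}(V_aV_b)+\operatorname{tr}(V_{ab}^2)$. Since $V_{ab}=V_a^{1/2}QV_b^{1/2}$ for a contraction $Q$, each trace is at most $\|V_a\|\operatorname{tr}(V_b)$. Finally, $\|V_a\|\le\bar S$.

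**Step 2: the reduced-form coefficients.** Let $X_t\equiv(y_{t-1}',\dots,y_{t-p}')'$, $\Phi\equiv(A_1,\dots,A_p)$, and $u_t^p\equiv y_t-\Phi X_t$. Define
$$V\equiv E(X_tX_t'),\qquad\chi_\ell\equiv E(X_tz_{t-\ell}),\qquad U\equiv\bar E\,u_t^pX_t',$$
and let $\hat V$ and $\hat\chi_\ell$ be the sample analogues.

By (a), the eigenvalues of $V$ and $\Sigma$ lie in $[M^{-1},M]$, and $\|\chi_\ell\|\le M$. By (a) and (b), $u_t^p$ has a uniformly bounded spectrum, and $E\|u_t^p-u_t\|^2\lesssim r^{2p}\le T^{-1}$. Since $E(u_tX_t')=0$, (14) yields, for every non-random $w$ and all $\ell\le p$,
$$E\|Uw\|^2\lesssim\|w\|^2/T,\qquad E\|\bar E\,u_t^pz_{t-\ell}-\psi_\ell\|^2\lesssim1/T.\tag{15}$$
Summing the bounds (14) and (15) over entries gives
$$\|U\|=O_p(\sqrt{p/T}),\qquad\|\hat V-V\|+\max_{\ell\le p}\|\hat\chi_\ell-\chi_\ell\|=O_p(p/\sqrt T).$$

Least squares algebra gives $\hat\Phi-\Phi=U\hat V^{-1}$ and $\hat\Sigma=\bar E\,u_t^pu_t^{p\prime}-U\hat V^{-1}U'$. Hence $\hat\Sigma-\Sigma=O_p(T^{-1/2})$, and
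$$\hat\Phi-\Phi=UV^{-1}+O_p(p^{3/2}/T),$$
$$\hat\psi_\ell-\psi_\ell=(\bar E\,u_t^pz_{t-\ell}-\psi_\ell)-UV^{-1}\chi_\ell+O_p(p^{3/2}/T),$$
with remainders uniform in $\ell\le p$. By (15), the error $e_\ell\equiv\|\hat A_\ell-A_\ell\|+\|\hat\psi_\ell-\psi_\ell\|$ is at most a variable with expectation $\lesssim T^{-1/2}$, plus a remainder $o_p(T^{-1/2})$ that is common to all $\ell$.

Define
$$\Delta(\lambda)\equiv\|\hat\Sigma^{-1}-\Sigma^{-1}\|+(r/\lambda)^p+\sum_{\ell=0}^p\lambda^{-\ell}e_\ell.$$
Markov's inequality and a geometric sum give $\Delta(\lambda)=O_p(T^{-\kappa(\lambda)})$ for each fixed $\lambda\in\mathcal I$.

**Step 3: the root and the scale.** Let $\underline\rho\equiv\min\mathcal I>r$. The event $\Delta(\underline\rho)\le1$ has probability tending to one, and $\Delta$ is decreasing. By (b), for $\lambda\in\mathcal I$, the functions $A$ and $\psi$ are uniformly bounded at $\lambda$ and $1/\lambda$, and the errors in $\hat A$ and $\hat\psi$ at these points are $\lesssim\Delta(\lambda)$. On this event, (12) therefore gives
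$$\|\hat\beta(\lambda)-\beta(\lambda)\|+|\hat\phi(\lambda)-\phi(\lambda)|\lesssim\Delta(\lambda)\qquad\text{for all }\lambda\in\mathcal I.$$
Using (c), $\|\hat\beta(\hat\rho)\|\le\|\hat\beta(\rho)\|$, and $\beta(\rho)=0$, we obtain
$$|\hat\rho-\rho|\le M\|\beta(\hat\rho)\|\lesssim\Delta(\rho)+\Delta(\hat\rho).\tag{16}$$

Bounding both terms by $\Delta(\underline\rho)$ shows that $|\hat\rho-\rho|=O_p(T^{-\kappa(\underline\rho)})$. Since $p=O(\log T)$, it follows that $(\rho/\hat\rho)^p\to1$ in probability. Consequently,
$$\Delta(\hat\rho)\le\max\{1,(\rho/\hat\rho)^p\}\,\Delta(\rho)=O_p(T^{-\kappa(\rho)}),$$
and a second use of (16) gives the stated rate for $\hat\rho$. By (a) and (b), $\phi$ is uniformly Lipschitz on $\mathcal I$. Thus
$$|\hat\alpha^2-\alpha^2|=|\hat\phi(\hat\rho)-\phi(\rho)|\lesssim\Delta(\hat\rho)+|\hat\rho-\rho|=O_p(T^{-\kappa(\rho)}).$$

**Part (ii).** We construct two models that are hard to distinguish. It suffices to take $n_y=1$, since independent white noise observables can be appended to both.

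The first model is that of Section 3.1 with $\alpha=\sigma_v=1$. Factor
$$1+\sigma^2D(x)=\Sigma(1-\mu x)(1-\mu/x),$$
where $\mu\in(0,\rho)$ solves $\mu+1/\mu=\rho+1/\rho+1/(\rho\sigma^2)$. Choose $\sigma\le1$ small enough that $\mu<r$. Then $A(x)=(1-\rho x)/(1-\mu x)$ and $\psi(x)=1/(1-\mu x)$.

For the second model, keep $S$ and $\operatorname{Var}(z_t)=2$, and replace $\psi$ and $c$ by
$$\psi_\epsilon(x)\equiv\frac1{1-\mu x}+\epsilon x^p(x-\rho),\qquad c_\epsilon\equiv\psi_\epsilon/A,\qquad\epsilon\equiv\epsilon_0\min\{r,\rho\}^p.$$
By (12),
$$\beta_\epsilon(x)=\frac{(x-\rho)\psi_\epsilon(x)}{\Sigma(x-\mu)},\qquad\phi_\epsilon(\rho)=1+b\,\epsilon\rho^{-p},\qquad b\equiv\frac{1/\rho-\rho}{\Sigma(1-\mu\rho)}>0.$$
Let $0<\epsilon_0\le\min\{1,1/b\}$, so that $\phi_\epsilon(\rho)\in[1,2]$. On the circle, $\phi_\epsilon\to\phi$ uniformly as $T\to\infty$, and $\max\phi<1$. For large $T$, the construction in Appendix A.3 therefore gives a model with these moments that is trackable at $\rho$ and has $\alpha^2=\phi_\epsilon(\rho)$. We take its disturbances to be Gaussian.

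Both models satisfy (a) and (b) for an $M$ that does not depend on $T$. They also satisfy (c), because $|\beta_\epsilon(\lambda)|\ge|\lambda-\rho|/(2\Sigma)$ on $(\mu,1)$ for large $T$, and likewise for $\beta$.

The covariance matrices $V_0$ and $V_1$ of the two samples differ only in the covariances between $y$ and $z$. On the circle, $|x-\rho|=|1-\rho x|$, so $|c_\epsilon-c|\le2\epsilon$. By Parseval's identity,
$$\|V_1-V_0\|_F^2\le8T\epsilon^2\le8\epsilon_0^2.$$
Also $V_0\ge\sigma^2I$. The eigenvalues $\tau_i$ of $V_0^{-1/2}(V_1-V_0)V_0^{-1/2}$ thus satisfy $\sum_i\tau_i^2\le8\epsilon_0^2/\sigma^4$, which is at most $1/4$ for small $\epsilon_0$. The Kullback–Leibler divergence is then
$$\tfrac12\sum_i\{\tau_i-\log(1+\tau_i)\}\le\tfrac12\sum_i\tau_i^2\le\tfrac18.$$
By Pinsker's inequality, the total variation distance is below $1/2$.

The two values of $\alpha^2$ differ by $b\epsilon_0\min\{r/\rho,1\}^p$, which is at least $2\delta T^{-\max\{\kappa(\rho),0\}}$ for some $\delta>0$. No estimate is closer than half this gap to both values. The two error probabilities therefore sum to at least $1/2$, so one of them is at least $1/4$. ∎
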